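# Order barriers and spurious friction for the Crank–Nicolson inspired JKO scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrillo, Craig, Wang, and Wei proposed a Crank–Nicolson inspired variant of the JKO scheme and asked when it converges at a higher order. We prove that its order is exactly one for every smooth, strictly positive, nonstationary solution of an aggregation-diffusion equation with smooth potentials on the torus. We also identify the leading error term.

For aggregation equations without drift or diffusion on a compact convex domain, the scheme can be worse than JKO. For the kernel $|x|^{1+\beta}/(1+\beta)$, $0<\beta<1$, its maximal error on a time interval is of exact order $\tau^\beta$ for an open dense set of initial measures. For convex radial kernels that are $C^1$ except for a corner at the origin, such as $|x|$, it fails to converge to the gradient flow for an open dense set of initial measures. Its subsequential limits solve a different equation, in which Dirac masses feel dry friction. For $|x|$ on an interval, we find all the data for which it converges to the gradient flow at all times. They are all symmetric.

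## 1 Introduction

Variational time discretizations are a standard tool for the equation

$$\partial_t\rho=\nabla\cdot(\rho\nabla\psi[\rho]),\qquad \psi[\rho]=U'(\rho)+V+W*\rho, \tag{1}$$

where $U(s)=\alpha s\log s$ (the case $m=1$) or $U(s)=\alpha s^m/(m-1)$ with $m>1$, and $\alpha\ge0$. This family contains the heat, porous medium, Fokker–Planck, and aggregation equations. With respect to the quadratic Wasserstein distance $d_W$, it is the gradient flow of

$$\mathcal E(\rho)=\int U(\rho)\,dx+\int V\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y).$$

The scheme of Jordan, Kinderlehrer, and Otto [13] approximates (1) with an error $O(\tau)$ in the time step, under suitable convexity assumptions [1]. To gain accuracy at the same cost per step, Carrillo, Craig, Wang, and Wei [2] introduced the scheme

$$\rho^{n+1}\in\operatorname*{arg\,min}_{\nu}\Big\{d_W^2(\nu,\rho^n)+\tau\mathcal E(\nu)+\tau\int\psi[\rho^n]\,d\nu\Big\}. \tag{2}$$

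They observed faster convergence than JKO in experiments, and left open under what conditions a higher order estimate holds [2, Section 2.1]. The scheme has since been taken up for neural network methods [7, Appendix B]. We address their question by proving lower bounds on its error, together with matching upper bounds.

### 1.1 Summary of approach

Let $v^n=-\nabla\psi[\rho^n]$. A particle that (2) carries from $x^n$ to $x^{n+1}$ satisfies

$$x^{n+1}=x^n+\frac\tau2\big(v^{n+1}(x^{n+1})+v^n(x^{n+1})\big).$$

The trapezoidal rule would use $v^n(x^n)$. For smooth solutions, the discrepancy per step is $\frac{\tau^2}{4}\nabla|v|^2$ to leading order. On the torus, this vanishes identically only at equilibrium.

The effect is stronger once a Dirac mass has formed, because the mass is attracted to its own previous position. For a kernel of homogeneity $1+\beta$, this force has size $\tau^\beta$. For a kernel with a corner, it survives as $\tau\to0$. To treat arbitrary data, we show that the discrete flow collapses small clusters to a diameter much less than $\tau$, so that every atom of a limit feels this force.

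Section 2 formulates the scheme. Sections 3.1 and 3.2 give the hypotheses and analyze one step. Section 3.3 treats smooth solutions (Theorem 1). Section 3.4 identifies the limits for aggregation equations, and Section 3.5 proves the lower bounds for them (Theorems 2 and 3). Section 4 gives two examples.

### 1.2 Comparison with previous work

#### 1.2.1 Higher order variational methods

Other higher order schemes appear in [8, 10, 15, 16]. The closest to (2) is the Lagrangian trapezoidal rule of Chu and Jacobs [4], which evaluates the old velocity at the old position. They prove second order convergence for smooth energies, and first order convergence for differentiable energies with a semiconvex Lagrangian lift. Theorems 1 and 3 show that neither conclusion holds for (2).

Halmos and Hanin [9] computed the leading error of the JKO scheme. For a pure drift, (2) coincides with JKO, and our error term agrees with theirs. Beyond this case, we know of no earlier error analysis of (2).

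#### 1.2.2 Schemes with incorrect limits

Xu and Li [18] showed that the forward Euler method in Wasserstein space can fail through loss of regularity. Hraivoronska and Santambrogio [12] showed that JKO on a grid of size $h$ needs $h/\tau\to0$. Finite volume schemes for kernels with a corner can give atoms the wrong dynamics [6, 14], much as nonconservative schemes give shocks the wrong speed [11]. The failure found here involves no spatial grid, and each step has a unique minimizer.

We use two classical ideas for aggregation equations. Lemma 2 is a discrete, localized form of the finite time collapse argument of [3]. Our one-dimensional uniqueness proof uses the link between order preservation and $L^\infty$ contraction from [5].

### 1.3 Contribution

Our main results on the scheme (2) are:

- On the torus with smooth $V$ and $W$, its order is exactly one for every smooth, positive, nonstationary solution, with or without diffusion.
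- For pure aggregation on a compact convex set with $W=|x|^{1+\beta}/(1+\beta)$, $0<\beta<1$, its maximal error on $[0,T]$ is $O(\tau^\beta)$. This order is attained precisely when the exact solution has a moving atom, which holds for an open dense set of data.
- In the same setting with a convex radial kernel that is $C^1$ except for a corner at the origin, a moving atom prevents convergence to the gradient flow, in every dimension. In one dimension this is the only obstruction.

In the last two cases, the JKO scheme has error $O(\tau)$ for all data.

## 2 Numerical method

A parameter $\theta\in(0,1]$ lets us treat both schemes together. JKO is $\theta=1$, and (2) is $\theta=\frac12$.

**Problem 1** (one step). Given $\tau>0$ and $\mu\in\mathcal P(\Omega)$, minimize over $\nu\in\mathcal P(\Omega)$

$$J(\nu)=d_W^2(\nu,\mu)+2\tau\theta\,\mathcal E(\nu)+2\tau(1-\theta)\int\psi[\mu]\,d\nu .$$

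If $\alpha>0$, we set $\mathcal E=+\infty$ on measures without a density. We write $\rho^n$ for the iterates starting from $\rho_0$, and $\rho_t$ for the exact solution. The error is

$$\operatorname{err}_\tau(T)=\max_{n\tau\le T}d_W(\rho^n,\rho_{n\tau}).$$

**Remark 1** (singular measures). In [2] the minimization is over absolutely continuous measures. For the aggregation energies below, $J$ is continuous and these measures are dense. Our minimizer is therefore the limit of every minimizing sequence for the problem in [2], and equals its minimizer whenever one exists.

## 3 Convergence

### 3.1 Hypotheses

We work under one of two hypotheses.

**(H1)** $\Omega=\mathbb T^d$, $\theta=\frac12$, $V,W\in C^\infty(\mathbb T^d)$, and $W$ is even. Equation (1) has a strictly positive solution $\rho\in C^\infty([0,T]\times\mathbb T^d)$ of unit mass.

**(H2)** $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior, $U=V=0$, and $W(x)=w(|x|)$, where either

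- (a) $w(r)=r^{1+\beta}/(1+\beta)$ with $0<\beta<1$, or
- (b) $w\in C^1([0,\infty))$ is convex and $w'(0)>0$. In this case we set $\beta=0$.

Under (H2), put $\kappa=w'(0)$ and $L=w'(\operatorname{diam}\Omega)$. We have $w'(r)\ge c_0r^\beta$, with $c_0=1$ in case (a) and $c_0=\kappa$ in case (b). We use the convention $\nabla W(0)=0$ and write $F[\mu]=-\nabla W*\mu$. The one-sided directional derivative of the convex function $W$ is

$$W'(z;e)=\nabla W(z)\cdot e+\kappa|e|\,\mathbf 1_{\{z=0\}}.$$

The energy is then $L$-Lipschitz on $\mathcal P(\Omega)$ and convex along generalized geodesics [1, Proposition 9.3.5]. By [1, Theorem 4.0.4], every $\rho_0\in\mathcal P(\Omega)$ generates a unique gradient flow, and

$$d_W(\rho_t,\tilde\rho_t)\le d_W(\rho_0,\tilde\rho_0),\qquad \operatorname{err}_\tau(T)\le L\tau\quad\text{if }\theta=1. \tag{3}$$

**Remark 2** (scope). Our results concern the time discretization alone. Hypothesis (H1) excludes free boundaries and general no-flux domains. In particular, it does not cover the specific experiments of [2].

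### 3.2 Existence of minimizers

Under (H1), the optimality condition for Problem 1 is

$$\nu(x)=\mu(x+\tau\nabla q(x))\det(I+\tau D^2q(x)),\qquad q=\tfrac12(\psi[\mu]+\psi[\nu]). \tag{4}$$

Fix $k=2d+5$ and $s=4d+8$. We write $\|\cdot\|_0$ for the $L^2$ norm, and use on $H^j$ the norm $\|u\|_j^2=\|u\|_0^2+\sum_{|\gamma|=j-1}\|\nabla\partial^\gamma u\|_0^2$. The following is proved in Appendix A.

**Proposition 1** (smooth minimizers). *Suppose (H1) holds.*

*(a) Let $\alpha=0$. For small $\tau$ and $n\tau\le T$, the iterates are unique and smooth, and consecutive iterates satisfy (4). They are bounded in $C^k$ and bounded away from zero, uniformly in $n$ and $\tau$.*

*(b) Let $\alpha>0$ and $M,K>0$. There are $\tau_0(M,K)>0$ and $C(M)$ with the following property. Suppose $\tau\le\tau_0$ and $\mu$ is a smooth probability density with*

$$\mu\ge 1/M,\qquad\|\mu\|_{C^k}\le M,\qquad\|U'(\mu)\|_s\le K. \tag{5}$$

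*Then Problem 1 has a unique minimizer $\nu$. It is smooth, solves (4), and satisfies $\nu\ge1/(2M)$, $\|\nu\|_{C^k}\le2M$, and*

$$1+\|U'(\nu)\|_s^2\le(1+C(M)\tau)\big(1+\|U'(\mu)\|_s^2\big). \tag{6}$$

Under (H2), we need an optimality condition that remains informative at atoms.

**Lemma 1** (minimizers for aggregation). *Suppose (H2) holds. Problem 1 has a unique minimizer $\nu$, and $\nu=R_\#\mu$, where*

$$R(x)=\operatorname*{arg\,min}_{y\in\mathbb R^d}\{|y-x|^2+2\tau q(y)\},\qquad q=\theta\,W*\nu+(1-\theta)\,W*\mu .$$

*The map $R:\Omega\to\Omega$ is 1-Lipschitz and $|R(x)-x|\le L\tau$.*

*Let $B\subset\Omega$ be a nonempty compact set on which $R\equiv y$. Let $b$ be the barycenter of $\mu|_B$ if $\mu(B)>0$, and any point of $B$ otherwise. Then, for all $e\in\mathbb R^d$,*

$$\frac{b-y}{\tau}\cdot e\le\theta\int_{\Omega\setminus B}W'(y-R(x);e)\,d\mu(x)+(1-\theta)\int_\Omega W'(y-x;e)\,d\mu(x). \tag{7}$$

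*Proof.* A minimizer $\nu$ exists by compactness. For bounded Borel maps $Z:\Omega\to\mathbb R^d$, set

$$\mathcal I(Z)=\int|Z(x)-x|^2d\mu+\tau\iint\big[\theta W(Z(x)-Z(x'))+2(1-\theta)W(Z(x)-x')\big]\,d\mu\,d\mu .$$

Let $\Pi$ be the projection onto $\Omega$. Since $w$ is increasing, $J(\nu)\le\mathcal I(\Pi\circ Z)\le\mathcal I(Z)$ for every $Z$.

Let $\pi$ be an optimal plan from $\mu$ to $\nu$, and let $Z_0(x)$ be the conditional mean of $y$ given $x$. Jensen's inequality gives

$$\mathcal I(Z_0)+\int|y-Z_0(x)|^2d\pi\le J(\nu).$$

Hence $\pi$ is induced by $Z_0$, and $Z_0$ minimizes the strictly convex functional $\mathcal I$. This proves uniqueness.

As the proximal map of a convex function, $R$ is 1-Lipschitz. Comparison with $\Pi\circ R$ shows that it preserves $\Omega$. Also $(x-R(x))/\tau\in\partial q(R(x))$, which gives $|R(x)-x|\le L\tau$. Comparing $\nu$ with $(1-\varepsilon)\nu+\varepsilon R_\#\mu$ and letting $\varepsilon\to0$ gives

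$$\int\big(|Z_0-x|^2+2\tau q(Z_0)\big)d\mu\le\int\big(|R-x|^2+2\tau q(R)\big)d\mu .$$

Thus $Z_0=R$ $\mu$-a.e.

If $\mu(B)=0$, then (7) says that $(b-y)/\tau\in\partial q(y)$. Otherwise, it says that the right derivative of $\mathcal I(R+\varepsilon e\mathbf 1_B)$ at $\varepsilon=0$ is nonnegative. ∎

### 3.3 Exact order for smooth solutions

Define

$$\mathcal N(f)=\nabla\cdot(f\nabla\psi[f]),\qquad\mathcal D(f)=-\tfrac14\nabla\cdot\big(f\,\nabla|\nabla\psi[f]|^2\big).$$

Let $\sigma$ be the smooth solution of the linear equation

$$\partial_t\sigma=\mathcal N'(\rho)\sigma+\mathcal D(\rho),\qquad\sigma_0=0.$$

Up to a smoothing nonlocal term, this equation is uniformly parabolic if $\alpha>0$ and is a transport equation if $\alpha=0$.

**Theorem 1** (first order barrier). *Suppose (H1) holds. As $\tau\to0$,*

$$\max_{n\tau\le T}\|\rho^n-\rho_{n\tau}-\tau\sigma_{n\tau}\|_0=o(\tau),\qquad \operatorname{err}_\tau(T)=O(\tau). \tag{8}$$

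*If $\rho_0$ is not stationary, then for every sufficiently small $t>0$, with $n=\lfloor t/\tau\rfloor$,*

$$\liminf_{\tau\to0}\tau^{-1}d_W(\rho^n,\rho_{n\tau})>0 .$$

*Proof.* We begin with consistency. Let $\mu,\nu$ solve (4) and be bounded in $C^k$ and away from zero. With $\xi=\nabla q$, Taylor expansion of (4) gives, uniformly in $x$,

$$\nu-\mu=\tau\nabla\cdot(\mu\xi)+\frac{\tau^2}2\nabla\cdot\big(\xi\,\nabla\cdot(\mu\xi)\big)-\frac{\tau^2}2\nabla\cdot\big(\mu\,(\xi\cdot\nabla)\xi\big)+O(\tau^3).$$

Here $(\xi\cdot\nabla)\xi=\frac12\nabla|\xi|^2$, and $\tau\nabla\cdot(\mu\xi)=\nu-\mu+O(\tau^2)$ in $C^1$. Since $\nu-\mu=O(\tau)$ in $C^2$, we also have $q=\psi[\frac{\mu+\nu}2]+O(\tau^2)$ in $C^2$. Therefore

$$\frac{\nu-\mu}\tau=\mathcal N\Big(\frac{\mu+\nu}2\Big)+\tau\mathcal D\Big(\frac{\mu+\nu}2\Big)+O(\tau^2). \tag{9}$$

Next we prove stability. Let $f,\tilde f$ be bounded in $C^2$ and away from zero, and put $z=f-\tilde f$. Write $\alpha(f^m-\tilde f^m)=pz$, where $p\ge0$ is bounded in $C^2$. Then

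$$\int z\,\Delta(pz)=-\int p|\nabla z|^2+\frac12\int z^2\Delta p .$$

Integrating the drift term by parts as well, we obtain $\int z(\mathcal N(f)-\mathcal N(\tilde f))\le C\|z\|_0^2$.

Call $\frac{f^{n+1}-f^n}\tau-\mathcal N(\frac{f^n+f^{n+1}}2)$ the residual of a sequence. Take two sequences with these bounds, the same initial value, and residuals $\varepsilon^n,\tilde\varepsilon^n$. Testing the difference of their equations with $z^n+z^{n+1}$ and applying Gronwall's inequality gives

$$\|f^n-\tilde f^n\|_0\le C\max_{j<n}\|\varepsilon^j-\tilde\varepsilon^j\|_0\qquad(n\tau\le T). \tag{10}$$

We now show that the iterates keep the required bounds. For $\alpha=0$ this is Proposition 1(a). For $\alpha>0$, choose $M$ with $\rho_t\ge2/M$ and $\|\rho_t\|_{C^k}\le M/2$ on $[0,T]$, and set $K^2=e^{C(M)T}(1+\|U'(\rho_0)\|_s^2)$.

Suppose $\rho^0,\dots,\rho^n$ satisfy (5) and $(n+1)\tau\le T$. By (6), $\|U'(\rho^{n+1})\|_s\le K$. By (9) and (10), $\|\rho^{n+1}-\rho_{(n+1)\tau}\|_0\le C\tau$. Interpolation between $L^2$ and $H^s$ makes this difference $o(1)$ in $C^k$, uniformly in $n$. So $\rho^{n+1}$ satisfies (5) when $\tau$ is small, and the induction closes.

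In both cases, $\rho^n-\rho_{n\tau}$ is $O(\tau)$ in $L^2$ and $o(1)$ in $C^3$. Following Strang [17], we compare $\rho^n$ with the corrected sequence $\rho_{n\tau}+\tau\sigma_{n\tau}$. Both have residual $\tau\mathcal D(\rho_{n\tau})+o(\tau)$, so (10) gives the first part of (8). For densities bounded below, the Benamou–Brenier formula along the linear interpolation gives $d_W\le C\|\cdot\|_0$. This gives the second part.

Finally, suppose $\mathcal D(\rho_0)=0$. Testing with $|\nabla\psi[\rho_0]|^2$ shows that this function is constant. It vanishes at a maximum of $\psi[\rho_0]$, so $\rho_0$ is stationary.

For nonstationary data, it follows that $\sigma_t=t\mathcal D(\rho_0)+O(t^2)$ is nonzero for small $t>0$. By (8),

$$\operatorname{Lip}(\sigma_t)\,d_W(\rho^n,\rho_{n\tau})\ge\int\sigma_t(\rho^n-\rho_{n\tau})=\tau\|\sigma_t\|_0^2+o(\tau).\qquad∎$$

### 3.4 Limits of minimizers for aggregation equations

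For the rest of Section 3 we assume (H2). Let $R_n$ be the map of Lemma 1 at step $n$. Set $X^0=\mathrm{id}$ and $X^{n+1}=R_n\circ X^n$, so that $\rho^n=X^n_\#\rho_0$.

**Lemma 2** (collapse of clusters). *Let $A\subset\Omega$ be compact with $\rho_0(A)\ge a>0$, and let $D_n=\operatorname{diam}X^n(A)$. Suppose $D_{n_0}\le r$ and $\tau\le\frac12$. There is $C=C(\theta,w,\Omega)$ such that*

$$D_n\le\tau^2\quad\text{whenever}\quad(n-n_0)\tau\ge C\big(r^{1-\beta}/a+\tau|\log\tau|\big).$$

*Under (H2b), $D_n=0$ whenever $(n-n_0)\tau\ge r/(\theta\kappa a)$.*

*Proof.* We first show that

$$D_{n+1}+\theta c_0a\tau D_{n+1}^\beta\le D_n\qquad\text{if }D_{n+1}>0. \tag{11}$$

Write $\mu=\rho^n$, $R=R_n$, $E=X^n(A)$, and $D=D_{n+1}$. Choose $y,y'\in R(E)$ at distance $D$, and put $e=(y-y')/D$. Apply (7) to $B=E\cap R^{-1}(y)$ in the direction $-e$, and to $B'=E\cap R^{-1}(y')$ in the direction $e$, and add the two inequalities.

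The points $b,b'$ lie in the convex hull of $E$, so the left side is at least $(D-D_n)/\tau$. For the right side, convexity gives

$$\phi(z):=W'(y-z;-e)+W'(y'-z;e)\le0\qquad\text{for every }z.$$

Thus the terms with factor $1-\theta$ have a nonpositive sum, and so do the contributions of $x\notin E$ to the terms with factor $\theta$.

A point $x\in B\cup B'$ occurs in only one of the two integrals with factor $\theta$, where it contributes $-w'(D)\le-c_0D^\beta$. For any other $x\in E$, the point $z=R(x)$ satisfies $0<|y-z|,|y'-z|\le D$. Hence $(y-z)\cdot e$ and $(z-y')\cdot e$ are nonnegative with sum $D$, and

$$\phi(z)=-\frac{w'(|y-z|)}{|y-z|}(y-z)\cdot e-\frac{w'(|y'-z|)}{|y'-z|}(z-y')\cdot e\le-c_0D^\beta.$$

Since $\mu(E)\ge a$, this proves (11).

The last assertion follows by summing (11). For the first, (11) shows that the diameter drops from at most $2\ell$ to at most $\ell$ within $1+\ell^{1-\beta}/(\theta c_0a\tau)$ steps. Sum this over the $O(|\log\tau|)$ dyadic scales between $\min(r,\operatorname{diam}\Omega)$ and $\tau^2$. ∎

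By Lemma 1 and the Arzelà–Ascoli theorem, every sequence $\tau\to0$ has a subsequence along which $X^{\lfloor t/\tau\rfloor}(x)\to X_t(x)$ locally uniformly on $[0,\infty)\times\Omega$. We call $X$ a *limit flow* and set $\mu_t=(X_t)_\#\rho_0$.

A limit flow is $L$-Lipschitz in $t$, and $|X_t(x)-X_t(x')|$ is nonincreasing in $t$. Consequently,

$$A_t(x)=\{x':X_t(x')=X_t(x)\},\qquad a_t(x)=\rho_0(A_t(x))=\mu_t(\{X_t(x)\})$$

are nondecreasing in $t$. Lemma 2 also passes to the limit: for compact $A$ with $\rho_0(A)\ge a$,

$$\operatorname{diam}X_t(A)\le r\ \Longrightarrow\ X_{t'}(A)\text{ is a point for }t'\ge t+Cr^{1-\beta}/a. \tag{12}$$

Under (H2b) we may take $C=1/(\theta\kappa)$.

Let $S(f,\lambda)=(1-\lambda/|f|)_+f$, with $S(0,\lambda)=0$. This is the unique $u$ for which $f-u\in\lambda\,\partial|\cdot|(u)$, that is, the velocity under a force $f$ and dry friction of strength $\lambda$.

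**Proposition 2** (limit equation). *Every limit flow satisfies, for every $x\in\Omega$ and a.e. $t$,*

$$\partial_tX_t(x)=v_\theta[\mu_t](X_t(x)),\qquad v_\theta[\mu](y)=S\big(F[\mu](y),\,(1-\theta)\kappa\,\mu(\{y\})\big). \tag{13}$$

*Proof.* Fix $x$ and a time $t>0$ at which $a_t(x)$ is continuous. Put

$$y=X_t(x),\qquad a=a_t(x),\qquad f=F[\mu_t](y),$$

$$y_n=X^n(x),\qquad a_n=\rho^n(\{y_n\}),\qquad u_n=(y_{n+1}-y_n)/\tau .$$

It suffices to prove that $u_n\to S(f,(1-\theta)\kappa a)$ whenever $\tau\to0$ along the subsequence and $n\tau\to t$. Indeed, $u_n$ is then uniformly close to this value when $\tau$ and $|n\tau-t|$ are small, and summing over $n$ gives (13) at time $t$.

Both $\rho^n$ and $\rho^{n+1}$ converge weakly to $\mu_t$, and $y_n,y_{n+1}\to y$. Under (H2a), $\nabla W$ is continuous, so $u_n=-\nabla q(y_{n+1})\to f$.

Now assume (H2b). We have $a_n\le a_{n+1}$, and weak convergence gives $\limsup a_{n+1}\le a$. Let $t'<t$ with $a_{t'}(x)>0$. The discrete image of $A_{t'}(x)$ at time $t'$ has diameter $o(1)$, so by Lemma 2 it is a single point by step $n$. Thus $\liminf a_n\ge a_{t'}(x)$. Letting $t'\uparrow t$, we conclude that $a_n,a_{n+1}\to a$.

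The nonnegative measures $\rho^j-a_j\delta_{y_j}$, $j=n,n+1$, therefore converge to $\mu_t-a\delta_y$, which has no atom at $y$. Since $W'(\cdot\,;e)$ is locally bounded and continuous away from $0$, the integrals of $W'(y_{n+1}-\cdot\,;e)$ against both measures tend to $-f\cdot e$. Inequality (7) with $B=\{y_n\}$ becomes

$$(f-u_n)\cdot e\le\theta\kappa|e|(a_{n+1}-a_n)+(1-\theta)a_nW'(\tau u_n;e)+o(1).$$

By convexity, $W'(\tau u_n;e)\le\tau^{-1}[W(\tau u_n+\tau e)-W(\tau u_n)]$. Every limit point $u$ of the bounded sequence $u_n$ thus satisfies

$$(f-u)\cdot e\le(1-\theta)\kappa a\,(|u+e|-|u|)\qquad\text{for all }e.$$

This says that $u=S(f,(1-\theta)\kappa a)$. ∎

We write $Y$ for a limit flow with $\theta=1$. By (3) and (13), it satisfies $(Y_t)_\#\rho_0=\rho_t$ and $\partial_tY_t=F[\rho_t](Y_t)$.

### 3.5 Lower bounds for aggregation equations

Fix $T>0$. We say that the gradient flow has a *moving atom* if $\rho_{t'}(\{y\})<\rho_t(\{y\})$ for some $y$ and some $0\le t<t'\le T$. Let $\mathcal B_T\subset\mathcal P(\Omega)$ be the set of initial data for which this happens.

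**Lemma 3** (moving atoms).

*(a) $\rho_0\notin\mathcal B_T$ if and only if, for a.e. $t\in(0,T)$, $F[\rho_t]$ vanishes at every atom of $\rho_t$.*

*(b) $\mathcal B_T$ is open and dense in $(\mathcal P(\Omega),d_W)$.*

*(c) Let $h(t,y)$ be a bounded Borel vector field that is nonzero exactly when $\rho_t(\{y\})F[\rho_t](y)\ne0$. If*

$$\int_0^t\!\!\int\nabla\zeta(y)\cdot h(t',y)\,d\rho_{t'}(y)\,dt'=0\qquad\text{for all }t\le T,\ \zeta\in C^\infty(\mathbb R^d), \tag{14}$$

*then $\rho_0\notin\mathcal B_T$.*

*Proof.* (a) Atoms are carried by $Y$ and never lose mass along it. If the force on them vanishes for a.e. $t$, they stay in place, so $\rho_0\notin\mathcal B_T$.

Conversely, let $\rho_0\notin\mathcal B_T$, and suppose $Y_t(x)$ is an atom of $\rho_t$ of mass $a$. Each point $Y_{t'}(x)$, $t\le t'\le T$, then has $\rho_T$-mass at least $a$. This continuous path takes finitely many values, so it is constant. Hence $\rho_t(\{Y_t(x)\})F[\rho_t](Y_t(x))=0$ for every $x$ and a.e. $t$. Fubini's theorem gives the claim.

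(b) Consider a finitely supported measure with at least two atoms. For a short time its flow has the same form, and the force is nonzero at the endpoints of a diameter of the support. By (a), the measure lies in $\mathcal B_T$. Such measures are dense.

To see that the complement is closed, let $\rho_0^j\notin\mathcal B_T$ converge to $\rho_0$, and denote their gradient flows by $\rho^j_t$. Suppose $a=\rho_t(\{y\})>0$ and $t<t'\le T$. For small $r$ and large $j$, (3) gives $\rho_t^j(\bar B_r(y))\ge a-r$.

By (12), this mass has merged into one atom by time $t+\eta<t'$, where $\eta=C'r^{1-\beta}/a$. The atom lies within $r+L\eta$ of $y$. Since $\rho_0^j\notin\mathcal B_T$, it follows that $\rho^j_{t'}(\bar B_{r+L\eta}(y))\ge a-r$. Letting $j\to\infty$ and then $r\to0$ gives $\rho_{t'}(\{y\})\ge a$.

(c) Differentiate (14) for a countable $C^1$-dense family of $\zeta$. For a.e. $t$, we get $\int\nabla\zeta\cdot h(t,\cdot)\,d\rho_t=0$ for all $\zeta$. Take $\zeta=r\chi((\cdot-y)/r)$ with $\chi\in C_c^\infty$, and let $r\to0$. This gives $\rho_t(\{y\})\,\nabla\chi(0)\cdot h(t,y)=0$ for every $y$ and $\chi$. Now apply (a). ∎

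By (b), the smooth, strictly positive densities that belong to $\mathcal B_T$ are dense in $\mathcal P(\Omega)$. So the next two theorems do not depend on rough initial data.

**Theorem 2** (failure of convergence). *Suppose (H2b) holds and $0<\theta<1$.*

*(a) For every $\rho_0$ in the open dense set $\mathcal B_T$, $\ \liminf_{\tau\to0}\operatorname{err}_\tau(T)>0$.*

*(b) If $d=1$, then for every $\rho_0$ the curves $\rho^{\lfloor t/\tau\rfloor}$ converge as $\tau\to0$, without passing to a subsequence, to a curve governed by (13). Moreover, $\operatorname{err}_\tau(T)\to0$ if and only if $\rho_0\notin\mathcal B_T$.*

*Proof.* (a) Suppose the error tends to zero along a sequence. Then some limit flow has $\mu_t=\rho_t$ on $[0,T]$. Comparing the time derivatives of $\int\zeta(X_t)\,d\rho_0=\int\zeta(Y_t)\,d\rho_0$ gives (14) with $h=F[\rho_t]-v_\theta[\rho_t]$. Since

$$|h(t,y)|=\min\big\{|F[\rho_t](y)|,\ (1-\theta)\kappa\rho_t(\{y\})\big\},$$

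Lemma 3(c) yields $\rho_0\notin\mathcal B_T$.

(b) Call a continuous map $X:[0,T]\times\Omega\to\Omega$ a *monotone solution* if $X_0=\mathrm{id}$, $X$ is Lipschitz in $t$ and nondecreasing in $x$, and (13) holds. Limit flows are monotone solutions, because proximal maps on the line are nondecreasing. We show, for every $\theta\in(0,1]$, that $\rho_0$ determines the curve $\mu_t$ of a monotone solution.

Let $Q_t=X_t\circ Q_0$ be the left-continuous quantile function of $\mu_t$ on $(0,1]$. Define $k_\pm$ to equal the derivative of $W$ away from $0$, with $k_\pm(0)=\pm(1-\theta)\kappa$. Both functions are nondecreasing. Equation (13) says that $\partial_tQ_t(p)$ is the median of $0$ and the two numbers

$$-\int_0^1k_\pm\big(Q_t(p)-Q_t(p')\big)\,dp'.$$

Let $\tilde Q_t$ come from a monotone solution with finitely supported datum, whose cumulative masses are $p_1<\dots<p_N=1$. Then

$$H(t):=\sup_p\big(Q_t(p)-\tilde Q_t(p)\big)=\max_i\big(Q_t(p_i)-\tilde Q_t(p_i)\big)$$

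is a maximum of finitely many Lipschitz functions. At a maximizing index, $Q_t(p_i)-Q_t(p')\ge\tilde Q_t(p_i)-\tilde Q_t(p')$ for all $p'$. The monotonicity of $k_\pm$ therefore gives $H'\le0$ a.e. Applying the same argument after the reflection $x\mapsto-x$, we obtain

$$\|Q_t-\tilde Q_t\|_\infty\le\|Q_0-\tilde Q_0\|_\infty. \tag{15}$$

Rounding $\rho_0$ to a fine grid makes the right side arbitrarily small, and a limit flow supplies $\tilde Q_t$. This proves uniqueness, and hence convergence of the whole family.

If $\rho_0\notin\mathcal B_T$, Lemma 3(a) shows that $Y$ is a monotone solution for every $\theta$. Thus $\mu_t=\rho_t$ on $[0,T]$. The converse is part (a). ∎

For the one-dimensional Newtonian kernel, the criterion can be read off from the initial datum.

**Corollary 1** (Newtonian aggregation). *Suppose (H2b) holds with $d=1$ and $W(x)=|x|$. Let $0<\theta<1$ and $T\ge\operatorname{diam}\Omega$. Then $\operatorname{err}_\tau(T)\to0$ if and only if $\rho_0$ is symmetric about a point $x_*$ and*

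$$r\mapsto r^{-1}\rho_0([x_*-r,x_*+r])\quad\text{is nonincreasing on }(0,\infty).$$

*Proof.* Suppose the condition holds. Translate so that $x_*=0$, and put $M(r)=\rho_0([-r,r])$. The condition makes $M$ continuous on $(0,\infty)$. Define

$$X_t(x)=x\big(1-tM(|x|)/|x|\big)_+,\qquad X_t(0)=0 .$$

This map is odd, and strictly increasing where it is nonzero. So $\mu_t$ is symmetric and has no atom except possibly at $0$. The force vanishes at $0$, and equals $-\operatorname{sign}(x)M(|x|)$ at $X_t(x)\ne0$. Hence $X$ is a monotone solution for every $\theta\in(0,1]$. By uniqueness, the scheme has the same limit as JKO.

Conversely, suppose the error tends to zero, so that $\rho_0\notin\mathcal B_T$. By (12), $Y_T$ is constant, say equal to $0$. Then $0$ is the only possible atom at any time. The quantile function of $\rho_t$ therefore satisfies $\partial_tQ_t(p)=1-2p$ while $Q_t(p)\ne0$, and $Q_T=0$. It follows that

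$$Q_t(p)=(2p-1)(t_*(p)-t)_+\qquad\text{for some }t_*(p)\in[0,T].$$

Since $Q_t$ is nondecreasing, both functions $\ell\mapsto t_*(\frac{1\pm\ell}2)$ are nondecreasing on $(0,1)$.

For a.e. $t$, we have $\rho_t((0,\infty))=\rho_t((-\infty,0))$. This follows from Lemma 3(a) if $0$ is an atom. Otherwise it holds because the two masses sum to one and neither exceeds $\frac12$. The two monotone functions are thus equimeasurable, and so agree a.e. Hence $\rho_0$ is symmetric.

The quantile function of $|x|$ under $\rho_0$ is now $P(\ell)=\ell\,t_*(\frac{1+\ell}2)$. For $0<\lambda<1$ and $M(r)>0$, we get $P(\lambda M(r))\le\lambda P(M(r))\le\lambda r$. This means $M(\lambda r)\ge\lambda M(r)$, as required. ∎

For differentiable kernels, the friction disappears in the limit but sets the rate.

**Theorem 3** (sharp fractional order). *Suppose (H2a) holds and $0<\theta<1$. Then $\operatorname{err}_\tau(T)\le C\tau^\beta$ for all $\rho_0$ and $\tau\le1$, with $C=C(\beta,\Omega,T)$. Moreover,*

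$$\liminf_{\tau\to0}\tau^{-\beta}\operatorname{err}_\tau(T)>0\quad\text{if }\rho_0\in\mathcal B_T,\qquad\lim_{\tau\to0}\tau^{-\beta}\operatorname{err}_\tau(T)=0\quad\text{if }\rho_0\notin\mathcal B_T .$$

*Proof.* By Lemma 1,

$$X^{n+1}-X^n=\tau F[\rho^{n+1}](X^{n+1})-(1-\theta)\tau G^n, \tag{16}$$

where

$$G^n(x)=\int\big[\nabla W(X^{n+1}(x)-X^n(x'))-\nabla W(X^{n+1}(x)-X^{n+1}(x'))\big]\,d\rho_0(x').$$

The integrand is bounded by $C\tau^\beta$, since $\nabla W$ is $\beta$-Hölder continuous.

Let $Y^n$ be the discrete flow for $\theta=1$. The operator $Z\mapsto\int\nabla W(Z(\cdot)-Z(x'))\,d\rho_0(x')$ is the gradient of a convex functional on $L^2(\rho_0)$, and so is monotone. Subtract the equations for $X^{n+1}$ and $Y^{n+1}$, and test with their difference. In the norm of $L^2(\rho_0)$, this gives $\|X^{n+1}-Y^{n+1}\|\le\|X^n-Y^n\|+\tau\|G^n\|$. With (3), we obtain

$$\operatorname{err}_\tau(T)\le L\tau+\sum_{(n+1)\tau\le T}\tau\|G^n\|\le C\tau^\beta. \tag{17}$$

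In particular, $\mu_t=\rho_t$ for every limit flow.

Next we find the limit of $\tau^{-\beta}G^n$ along a subsequence that defines a limit flow. Fix $x$ and a continuity time $t>0$ of $a_t(x)$, and let $n=\lfloor t/\tau\rfloor$.

For $x'\notin A_t(x)$, the integrand in $G^n(x)$ is $O(\tau)$, because $\nabla W$ is smooth away from $0$. On the other hand, $\rho_0$-almost every $x'\in A_t(x)$ lies in a set $A_{t'}(x)$ of positive mass with $t'<t$. For such $x'$, Lemma 2 and the proof of Proposition 2 give

$$X^{n+1}(x)-X^{n+1}(x')=O(\tau^2),\qquad X^{n+1}(x)-X^n(x')=\tau F[\rho_t](X_t(x))+o(\tau).$$

By homogeneity of $\nabla W$ and dominated convergence,

$$\tau^{-\beta}G^n(x)\to h(t,X_t(x)),\qquad h(t,y)=\rho_t(\{y\})\,\nabla W\big(F[\rho_t](y)\big). \tag{18}$$

If $\rho_0\notin\mathcal B_T$, then $h(t,\cdot)=0$ for a.e. $t\le T$. So (17) and (18) give $\operatorname{err}_\tau(T)=o(\tau^\beta)$ along the subsequence, and hence along the whole family.

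For the lower bound, take $\zeta\in C^\infty(\mathbb R^d)$ and set

$$\Lambda(\mu)=\int\nabla\zeta\cdot F[\mu]\,d\mu=-\frac12\iint(\nabla\zeta(x)-\nabla\zeta(y))\cdot\nabla W(x-y)\,d\mu\,d\mu .$$

The last integrand is Lipschitz on $\Omega^2$, because $|D^2W(z)|\le C|z|^{\beta-1}$. Thus $\Lambda$ is Lipschitz for $d_W$. The exact solution satisfies $\frac d{dt}\int\zeta\,d\rho_t=\Lambda(\rho_t)$, while (16) gives

$$\int\zeta\,d(\rho^{n+1}-\rho^n)=\tau\Lambda(\rho^{n+1})-(1-\theta)\tau\int\nabla\zeta(X^{n+1})\cdot G^n\,d\rho_0+O(\tau^2).$$

Summing and subtracting, we find that for $t\le T$,

$$\Big|\sum_{(n+1)\tau\le t}\tau\int\nabla\zeta(X^{n+1})\cdot G^n\,d\rho_0\Big|\le C_\zeta\big(\operatorname{err}_\tau(T)+\tau\big).$$

Suppose $\operatorname{err}_\tau(T)=o(\tau^\beta)$ along some sequence. Dividing by $\tau^\beta$ and using (18) along a subsequence gives (14). By Lemma 3(c), $\rho_0\notin\mathcal B_T$. ∎

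**Remark 3** (higher dimensions). Under (H2b) with $d\ge2$, we have not proved that the limit curve is unique, nor the converse of Theorem 2(a).

## 4 Examples

### 4.1 Aggregation equation: the wrong equilibrium

Take $\Omega=[-1,2]$, $W(x)=|x|$, and $\rho_0=\frac34\delta_0+\frac14\delta_1$. In the gradient flow, the atoms approach each other with speeds $\frac14$ and $\frac34$. They merge into $\delta_{1/4}$ at time $1$.

In the limit of (2), the heavy atom feels a force $\frac14$ against a friction $\frac38$, so it never moves. The light atom has speed $\frac34-\frac18=\frac58$. The final state is $\delta_0$, reached at time $\frac85$. In particular, the limit does not conserve the center of mass.

Now replace the atoms by smooth bumps of radius $\varepsilon<\frac18$. By (15), the two final states remain at distance at least $\frac14-2\varepsilon$.

### 4.2 Heat equation: no gain in the error constant

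The heat equation on $\mathbb R$ lies outside (H1), but Gaussian data can be treated directly. For small $\tau$, the minimality argument of Appendix A shows that a centered Gaussian of variance $y_n$ is mapped to the one whose variance solves

$$\sqrt{y_n/y_{n+1}}=1-\tau\Big(\frac\theta{y_{n+1}}+\frac{1-\theta}{y_n}\Big).$$

Expanding gives $y_{n+1}=y_n+2\tau+(3-4\theta)\tau^2/y_n+O(\tau^3)$. At $t=n\tau$, therefore,

$$y_n=y_0+2t+(3-4\theta)\frac\tau2\log\Big(1+\frac{2t}{y_0}\Big)+O(\tau^2).$$

The leading errors of (2) and of JKO are equal in size and opposite in sign.

## Appendix A Further details for smooth minimizers

We prove Proposition 1.

**Minimality.** Suppose that $\mu$ and $\nu$ are smooth, positive, and satisfy (4), and that $\tau\|D^2q\|_\infty\le\frac12$ and $\tau\|D^2W\|_\infty\le\frac12$. Then $R=(\mathrm{id}+\tau\nabla q)^{-1}$ is a diffeomorphism with $R_\#\mu=\nu$. By strong convexity on $\mathbb R^d$,

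$$|y-x|^2+2\tau q(y)\ge|R(x)-x|^2+2\tau q(R(x))+\tfrac12|y-R(x)|^2.$$

Integrate this against an optimal plan from $\mu$ to a competitor $\tilde\nu$, lifting $y$ to a point nearest to $x$. By convexity of $U$, we also have

$$\mathcal E(\tilde\nu)\ge\mathcal E(\nu)+\int\psi[\nu]\,d(\tilde\nu-\nu)-\tfrac12\|D^2W\|_\infty\,d_W^2(\tilde\nu,\nu).$$

Together these give $J(\tilde\nu)\ge J(\nu)+\frac14d_W^2(\tilde\nu,\nu)$. So $\nu$ is the unique minimizer, and it remains to solve (4) with the stated bounds.

**The case $\alpha=0$.** Here every derivative of $q$ is bounded independently of the probability measures $\mu$ and $\nu$. The map $\nu\mapsto(\mathrm{id}+\tau\nabla q)^{-1}_\#\mu$ has Lipschitz constant $O(\tau)$ for $d_W$, and its fixed point solves (4). That equation gives $\|\nu\|_{C^k}\le(1+C\tau)\|\mu\|_{C^k}$ and $\min\nu\ge(1-C\tau)\min\mu$. Iteration proves (a).

**Existence for $\alpha>0$.** In this step, constants may depend on $M$ and $K$. Let $g=(U')^{-1}$, $u=U'(\mu)$, and $r=k+d$. Then $H^r$ is an algebra, $H^r\subset C^k$, and $H^s\subset C^{r+3}$. We seek $\nu=g(u+z)$, and define

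$$q(z)=u+\tfrac z2+V+\tfrac12W*(\mu+g(u+z)),$$

$$\mathcal G(z)=g(u+z)-\mu(\cdot+\tau\nabla q(z))\det(I+\tau D^2q(z)).$$

Equip $H^{r+2}$ with the norm $\|z\|_*=\|z\|_r+\tau\|z\|_{r+2}$. On a ball about $0$, $\mathcal G$ is a $C^2$ map into $H^r$, with radius and bounds independent of $\tau\le1$. Moreover, $\|\mathcal G(0)\|_r\le C\tau$, and

$$\big\|D\mathcal G(0)z-\big(g'(u)z-\tfrac\tau2\mu\Delta z\big)\big\|_r\le C\big(\tau\|z\|_{r+1}+\tau^2\|z\|_{r+2}\big)\le C\sqrt\tau\,\|z\|_*.$$

After division by $\mu/2$, the principal operator is $z\mapsto cz-\tau\Delta z$, where the function $c$ is bounded away from zero and bounded in $C^r$. By Lax–Milgram, its inverse is bounded on $L^2$, uniformly in $\tau$. Differentiating the equation gives the same bound on $H^r$ by induction. The equation itself then bounds $\tau\|z\|_{r+2}$.

Hence $D\mathcal G(0)$ has a uniformly bounded inverse for small $\tau$. The inverse function theorem gives a zero of $\mathcal G$ with $\|z\|_*\le C\tau$. For $\tau\le\tau_0(M,K)$, this yields $\nu\ge1/(2M)$, $\|\nu\|_{C^k}\le2M$, and $\tau\|D^2q\|_\infty\le\frac12$.

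The function $\Sigma=V+\frac12W*(\mu+\nu)$ is smooth, and $q\in C^k$ solves the elliptic equation

$$\det(I+\tau D^2q)=\frac{g(2q-u-2\Sigma)}{\mu(\cdot+\tau\nabla q)}.$$

Schauder theory shows that $q$, and therefore $\nu$, is smooth.

**The estimate (6).** From here on, constants depend on $M$ but not on $K$. Put $u^+=U'(\nu)$, $\bar u=\frac12(u+u^+)$, and $T_\lambda=\mathrm{id}+\lambda\tau\nabla q$. Then $q=\bar u+\Sigma$. Write $\nu-\mu=\Gamma\,(u^+-u)$, where $\Gamma=\int_0^1g'(u+\lambda(u^+-u))\,d\lambda$ is bounded above and away from zero. Equation (4) becomes

$$u^+-u=\frac\tau\Gamma\int_0^1\Big[(\mu\circ T_1)\operatorname{cof}(I+\lambda\tau D^2q):D^2q+\big((\nabla\mu)\circ T_\lambda\big)\cdot\nabla q\Big]d\lambda. \tag{19}$$

In particular, $|u^+-u|\le C\tau$. Set

$$N=1+\|u\|_s+\|u^+\|_s,\qquad Z^2=\sum_{|\gamma|=s-1}\|\Delta\partial^\gamma\bar u\|_0^2 .$$

Then $\|\mu\|_s+\|q\|_s\le CN$.

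Apply $\partial^\gamma$, $|\gamma|=s-1$, to (19). Each resulting term is a bounded coefficient times a product of derivatives of $u$, $u^+$, $q$, and $\mu$. The derivatives of $\mu$ are composed with the maps $T_\lambda$, whose Jacobians are bounded above and below.

Each factor has order at most two when it first appears. Since $2(k-1)>s-1$, at most one factor in each product has order greater than $k$. We estimate that factor in $L^2$ and the others in $L^\infty$.

Only $q$ can appear with order $s+1$. Apart from the term $(\mu/\Gamma)\Delta\partial^\gamma q$, every such occurrence has a coefficient of size $O(\tau)$. Consequently,

$$\partial^\gamma(u^+-u)=\tau\Big(\frac\mu\Gamma\Delta\partial^\gamma\bar u+\mathcal R_\gamma\Big),\qquad\|\mathcal R_\gamma\|_0\le C(N+\tau Z).$$

Multiply by $-2\Delta\partial^\gamma\bar u$, integrate, and sum over $\gamma$. Using $|u^+-u|\le C\tau$ for the $L^2$ part of the norm, we obtain, for small $\tau$,

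$$\|u^+\|_s^2-\|u\|_s^2\le\tau\big(-c_1Z^2+C(N+\tau Z)Z+C\big)\le C\tau N^2,$$

where $c_1=c_1(M)>0$. Absorbing $C\tau\|u^+\|_s^2$ into the left side proves (6). ∎
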